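# The Exact Bias-Variance Frontier for Matching and Weighting Prior to Difference-in-Differences in Long Gaussian Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers who doubt parallel trends often match on pre-treatment outcomes before running difference-in-differences (DiD). Existing theory compares a few idealized estimators. We find the best asymptotic bias-variance tradeoff available to any estimator.

The setting is a Gaussian linear model with independent homoskedastic errors and a fixed, unknown number of latent confounders in general position. The number of pre-treatment periods $T$ is proportional to the number of units $n$, and parallel trends fails by the order of a standard error. The lower bounds concern an analyst who does not know how the confounders' effects are spread over periods.

The frontier is governed by an explicit matrix, the *usable reliability*, and a data-driven weighting attains it. Removing the bias multiplies the variance of DiD by an explicit ratio of determinants. This ratio exceeds $\prod_j\max\{1,T/(na_j^2)\}$, where $a_j$ is the total pre-treatment signal-to-noise ratio of confounder $j$, and it tends to this product as the imbalance vanishes. Without observed covariates, we also give a necessary and sufficient condition for some one-to-one matching to remove the bias. Finally, under a relative bound on the violation, the smallest bias in the worst case over confounder structures with bounded imbalance decays as the reciprocal of the log-variance, with a sharp constant.

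## 1 Introduction

DiD is credible when treated and control units would have moved in parallel without treatment. When this is in doubt, a common remedy is to first select controls that resemble the treated units, often on their pre-treatment outcomes.

The remedy can help or hurt. Daw and Hatfield (2018) show that it can create bias through regression to the mean. Chabé-Ferret (2015) and Ham and Miratrix (2024) compute the bias in linear models with latent confounders. Ge and Ham (2025) add the variance. They show that matching trades sample size for balance, and that the value of pre-treatment outcomes is summarized by a reliability matrix $r$. Liu and Vazquez-Bare (2026) study two-way fixed effects estimation after matching, and Park and Sasaki (2026) choose among matching, DiD and hybrid estimands by minimax regret.

These papers evaluate given procedures. They leave open the question behind the comparison: how much confounding can the pre-treatment outcomes remove, and what is the least that this can cost?

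The question is hardest when the confounders are weak. Principal components carry no information about a factor whose signal-to-noise ratio is below $\sqrt{T/n}$ (Baik, Ben Arous and Péché, 2005; Paul, 2007; Onatski, 2012). For weak factors, Zhu (2019) proves that a single counterfactual entry cannot be estimated consistently. Hirshberg (2021) gives sufficient conditions for synthetic control inference. Armstrong, Weidner and Zeleneev (2023) and Alexopoulos (2026) widen intervals by a bound on the bias. To our knowledge, no exact frontier is available.

### 1.1 Our Contributions

We use the Gaussian case of the model of Ge and Ham (2025), under the long-panel asymptotics of Section 2.

First, we construct a latent balancing score from the pre-treatment outcomes. When the loadings have unknown direction, every design whose variance is of order $1/n$ balances the confounders exactly as well as it balances this score (Theorem 4.1).

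Second, we derive the bias-variance frontier over all estimators (Theorem 4.2) and the exact price of unbiasedness (Corollary 4.3). Confounders invisible to principal components can be removed, but their costs multiply.

Third, we describe every imbalance that a one-to-one matching can reach (Theorem 4.4).

Fourth, we find the worst-case frontier when the number and strengths of the confounders are unrestricted (Theorem 4.5).

Several ingredients come from elsewhere.

- Equation (4) below is a Gaussian instance of the fixed-point equations of low-rank matrix estimation (Lesieur, Krzakala and Zdeborová, 2015; Miolane, 2017). Our converse uses the cavity method with a small side channel, as in Montanari (2008).
- The argument along line segments in Theorem 4.2 follows Donoho (1994) and Low (1995).
- The selection bound in Theorem 4.4 is that of Rubin (1976) for observed covariates.
- The moment estimates are in the spirit of Kong and Valiant (2018).
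- The product in Corollary 4.3 parallels the cost of stabilizing unstable poles in control theory (Braslavsky, Middleton and Freudenberg, 2007).

Our contribution is to reduce the causal problem to (4), solve (4) in closed form, and derive the resulting frontiers.

Section 2 sets up the model. Sections 3 and 4 treat one and several confounders. Section 5 gives the procedure, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Framework

### 2.1 A Linear Structural Equation Model

Units $i=1,\dots,n$ are observed in periods $t=0,\dots,T$, and those with $Z_i=1$ are treated in period $T$:

$$Y_{i,t}=\alpha_i+\beta_{0,t}+\beta_{x,t}^\top X_i+\beta_{\theta,t}^\top\theta_i+\tau Z_i\mathbf 1(t=T)+\epsilon_{i,t}.$$

The $\alpha_i$ are arbitrary unit effects, and $\theta_i\in\mathbb R^q$ is latent. We condition on $Z$ and on the covariates $X$. Let $z$ be the residual of $Z$ on $(1,X)$.

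**Assumption 2.1 (Gaussian Model).** We have $\theta_i=z_i\delta+\xi_i$. The variables $\xi_i\sim N(0,I_q)$ and $\epsilon_{i,t}\sim N(0,\sigma_E^2)$ are all independent.

Thus $\delta$ is the standardized imbalance left after adjusting for $X$. The linear dependence of $\theta$ on $(1,X)$ has been absorbed into $\beta_{0,t}$ and $\beta_{x,t}$. We choose units so that $\sigma_E=1$, although the procedure does not use this. Write $\Theta$ and $\Xi$ for the $n\times q$ matrices with rows $\theta_i^\top$ and $\xi_i^\top$.

Let $J=T-1$, and let $O$ be a $T\times J$ matrix with orthonormal columns orthogonal to the constant vector. Define the pre-treatment contrasts $P=Y_{\rm pre}O$ and the gains $g_i=Y_{i,T}-T^{-1}\sum_{t<T}Y_{i,t}$. Up to terms in the span of $(1,X)$,

$$P=\Theta B^\top+E,\qquad g=\tau z+\Theta\Delta_\theta+e.$$

Here $B=O^\top(\beta_{\theta,0},\dots,\beta_{\theta,T-1})^\top$ and $\Delta_\theta=\beta_{\theta,T}-T^{-1}\sum_{t<T}\beta_{\theta,t}$. The matrix $E$ is standard Gaussian, and $e\sim N(0,(1+1/T)I)$ is independent of $(\Theta,E)$.

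### 2.2 Parallel Trends

The bias of covariate-adjusted DiD is $\delta^\top\Delta_\theta$.

**Assumption 2.2 (Long Panel, Moderate Violations).** The dimensions of $\theta_i$ and $X_i$ and the vector $\delta$ are fixed. As $n\to\infty$,

$$T/n\to\gamma\in(0,\infty),\qquad \|z\|^2/n\to\kappa>0,\qquad B^\top B\to A\succ0,\qquad \Delta_\theta=h/\sqrt n .$$

These scalings fit together. A typical pre-treatment period then violates parallel trends by order $n^{-1/2}$, as the final period does, so neither bias nor variance dominates. The reliability matrix of Ge and Ham (2025), computed from $P$, tends to $r=A(I+A)^{-1}$.

After rotating $\theta$, we may take $A=\operatorname{diag}(a_1,\dots,a_q)$ with $a_1\le\dots\le a_q$ and all $\delta_j\ge0$. We call $a_j$ the *strength* of confounder $j$.

**Assumption 2.3 (General Position).** Every $\delta_j$ is positive, and the numbers $a_j+\gamma/a_j$ are distinct.

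This excludes a Lebesgue null set of parameters. Assumptions 2.1–2.3 are in force throughout.

Our positive results hold for every sequence of parameters satisfying these assumptions. Our lower bounds are stated in the following model, which expresses ignorance of the loadings.

**Definition 2.1 (Random-Loadings Model).** The pre-treatment loadings are the rows of $OB$, where $B=\Gamma A^{1/2}/\sqrt J$ and $\Gamma$ is an independent $J\times q$ standard Gaussian matrix. The effect is $\tau=u/\sqrt n$. The remaining coefficients are chosen so that $Y_{i,t}=\beta_{\theta,t}^\top\theta_i+\tau z_i\mathbf 1(t=T)+\epsilon_{i,t}$.

Here $B^\top B\to A$ almost surely. The lower bounds therefore also cover every procedure whose limit is the same along all parameter sequences with given $(A,\delta,h,u)$. They hold even if $A$, $\delta$ and $\sigma_E$ are known.

### 2.3 DiD and Matching DiD Estimators

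A *design* is a vector $w\in\mathbb R^n$ with $w\perp(1,X)$ and $w^\top Z=1$. It may depend on $Z$, $X$, the pre-treatment outcomes and independent randomization. Its estimator $w^\top g$ satisfies

$$\sqrt n\,(w^\top g-\tau)=h^\top\Theta^\top w+\sqrt n\,w^\top e. \tag{1}$$

We call $\Theta^\top w$ the *latent imbalance*. Unmatched DiD has $w=z/\|z\|^2$, limiting imbalance $\delta$ and asymptotic variance $1/\kappa$. A *one-to-one matching* gives weight $1/n_1$ to each of the $n_1$ treated units, and weight $-1/n_1$ to $n_1$ distinct controls chosen by any rule.

## 3 The Frontier in the Univariate Case

For $q=1$, the results of Section 4 involve three numbers:

$$L=a+\frac\gamma a+\kappa(1+a)\delta^2,\qquad K=\frac{L+\sqrt{L^2-4\gamma}}2,\qquad Q=r-\frac{\gamma}{(1+a)K}.$$

The usable reliability $Q$ is the reliability minus a penalty for having to learn the loadings.

An estimator with asymptotic variance $v\ge1/\kappa$ can remove at most the share $\min\{1,\sqrt{(v-1/\kappa)Q}/\delta\}$ of the worst-case bias of DiD over a symmetric interval of values of $h$. This share is attained. Removing all of the bias multiplies the variance of DiD by $\Lambda=K/a$.

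The table evaluates the limiting formulas for $\gamma=0.04$, $\delta=0.5$, one third of units treated and no covariates. For comparison, idealized matching on the pre-treatment contrasts removes the share $r$.

| $a$ | $r$ | $Q$ | Share removed by the best one-to-one matching | Share removed by the best estimator with the same variance | $\Lambda$ |
|---|---|---|---|---|---|
| 1 | 0.500 | 0.482 | 100% | 100% | 1.12 |
| 0.2 | 0.167 | 0.072 | 43% | 66% | 1.77 |
| 0.05 | 0.048 | 0.0034 | 9% | 14% | 17.2 |

The best matching beats the share $r$ here because it deliberately overshoots on a noisy proxy.

## 4 Full Bias-Variance Results in General Settings

### 4.1 Usable Reliability

Put $C=(I+A)^{1/2}$ and $d=\sqrt\kappa\,C\delta$. Define

$$L=A+\gamma A^{-1}+dd^\top,\qquad K=\tfrac12\big\{L+(L^2-4\gamma I)^{1/2}\big\}, \tag{2}$$

$$Q=r-\gamma\,C^{-1}K^{-1}C^{-1}. \tag{3}$$

Lemma A.1 shows that $0\prec Q\prec r$ and that

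$$Q^{-1}=r^{-1}+\gamma A^{-1}(Q+\kappa\delta\delta^\top)^{-1}A^{-1}. \tag{4}$$

Section 5.1 constructs a consistent estimate $\hat\delta$ and a score matrix $\hat\Xi$ with rows $\hat\xi_i^\top$. Both depend only on $(P,Z,X)$, and the columns of $\hat\Xi$ are orthogonal to $(1,X,Z)$.

**Theorem 4.1 (Latent Balancing Score).**

(a) Within each treatment group, the empirical law of $(\xi_i,\hat\xi_i)$ converges in probability, in the 2-Wasserstein distance, to the centered Gaussian law with covariance $\begin{pmatrix}I&Q\\Q&Q\end{pmatrix}$.

(b) In the random-loadings model, every design with $\|w\|=O_p(n^{-1/2})$ satisfies $\Theta^\top w=\delta+\hat\Xi^\top w+o_p(1)$.

Appendices B and C contain the proof. By part (b), no other feature of the $nT$ pre-treatment observations helps with balance.

### 4.2 The Frontier over All Estimators

Let $\mathcal H\subset\mathbb R^q$ be a compact convex set of possible violations, symmetric about zero. For $v\ge1/\kappa$, define

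$$V(b)=\frac1\kappa+(\delta-b)^\top Q^{-1}(\delta-b),\qquad \mathcal B(v)=\min_{b:\,V(b)\le v}\ \max_{h\in\mathcal H}\ b^\top h .$$

**Theorem 4.2 (Exact Bias-Variance Frontier).**

(a) For $b\in\mathbb R^q$, let $w_b=z/\|z\|^2-\hat\Xi(\hat\Xi^\top\hat\Xi)^{-1}(\hat\delta-b)$. Then

$$\sqrt n\,(w_b^\top g-\tau)\xrightarrow{d}N\big(b^\top h,\,V(b)\big).$$

The same holds if $b$ is replaced in $w_b$ by a consistent estimate based on $(P,Z,X)$.

(b) Let $\hat\tau$ be any function of all the data. Suppose that in the random-loadings model, for every $u\in\mathbb R$ and $h\in\mathcal H$, the error $\sqrt n(\hat\tau-\tau)$ has a limit law with variance at most $v$. Then the supremum of the absolute means of these laws is at least $\mathcal B(v)$.

Appendix D contains the proof. Part (b) includes nonlinear estimators and estimators that use the post-treatment outcome to choose their weights.

**Corollary 4.3 (The Price of Removing the Bias).** Consider estimators as in Theorem 4.2(b) whose limit laws have mean zero for all $u$ and all $h$ in a ball around zero. Their smallest possible variance bound $v$ is $\Lambda/\kappa$, attained by $w_0$, where

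$$\Lambda=1+\kappa\,\delta^\top Q^{-1}\delta=\frac{\det K}{\det A}>\prod_{j=1}^q\max\Big\{1,\frac{\gamma}{a_j^2}\Big\}.$$

As $\delta\to0$, $\Lambda$ tends to the product on the right.

With $r$ in place of $Q$, the price would tend to one as $\delta\to0$. With unknown loadings, each confounder weaker than $\sqrt\gamma$ contributes its own factor, however small its imbalance. For $\gamma=0.04$, two confounders of strengths $0.05$ and $0.1$ cost a factor of more than 64.

### 4.3 What One-to-One Matching Can Achieve

Suppose that there are no covariates and $n_1/n\to p\in(0,1/2)$, so that $\kappa=p(1-p)$. Let $\varrho=p/(1-p)$. Let $\iota=\varphi(\Phi^{-1}(\varrho))/\varrho$ be the mean of the top fraction $\varrho$ of a standard normal law, and define

$$\mathcal E=\{b:(\delta-b)^\top Q^{-1}(\delta-b)\le\iota^2\}.$$

**Theorem 4.4 (The Reach of One-to-One Matching).**

(a) For every $b\in\mathcal E$ there is a data-driven one-to-one matching with $\Theta^\top w\xrightarrow{p}b$ and $\sqrt n(w^\top g-\tau)\xrightarrow{d}N(b^\top h,2/p)$.

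(b) In the random-loadings model, every one-to-one matching has $\operatorname{dist}(\Theta^\top w,\mathcal E)\xrightarrow{p}0$.

Hence a one-to-one matching with vanishing latent imbalance exists in that model if and only if $\Lambda\le1+\kappa\iota^2$. None exists if some $a_j\le\sqrt{\gamma/2}$.

Appendix D contains the proof. Part (b) holds for every choice of metric, periods and algorithm.

### 4.4 Arbitrarily Many Confounders

Now take $\mathcal H=\{h:h^\top A^{-1}h\le M^2\}$. In every latent direction, this bounds the final violation by $M\sqrt\gamma$ times the root mean square pre-treatment violation. It is a relative restriction in the spirit of Rambachan and Roth (2023).

Fix $\gamma,\kappa,M,D>0$. Let $\mathcal B^*(v)$ be the supremum of $\mathcal B(v)$ over all $q$ and all $(A,\delta)$ that satisfy Assumption 2.3 and $\|\delta\|\le D$.

**Theorem 4.5 (Worst-Case Frontier).** As $v\to\infty$,

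$$\mathcal B^*(v)=\Big(\frac\pi2+o(1)\Big)\frac{DM\gamma^{1/4}}{\log v}.$$

Appendix E contains the proof. The limit $n\to\infty$ is taken first, separately for each confounder structure. To halve the worst-case bias, one must roughly square the variance inflation.

## 5 Determining What to Match

### 5.1 Estimation Strategies

Let $P_\perp$ be the residual of $P$ on $(1,X,Z)$, with $N$ residual degrees of freedom. Rescale $P$ by $\hat\sigma_E$, where $\hat\sigma_E^2=\|P_\perp\|_F^2/(NJ)$. Then set

$$S=P_\perp^\top P_\perp/N,\qquad m=P^\top z/\|z\|^2,\qquad \hat\gamma=J/N,\qquad\hat\kappa=\|z\|^2/n.$$

Define polynomials by $f_0=0$, $f_1=1$ and $f_{k+1}(\lambda)=(\lambda-1-\hat\gamma)f_k(\lambda)-\hat\gamma f_{k-1}(\lambda)$. Put

$$\hat\mu_1=\|m\|^2-J/\|z\|^2,\qquad \hat\mu_{k+1}=m^\top(f_{k+1}+\hat\gamma f_k)(S)\,m\quad(k\ge1).$$

Let $\hat q$ be the least $k\ge0$ with $\det[\hat\mu_{i+j-1}]_{i,j\le k+1}\le n^{-1/4}$. Solve $\sum_{j\le\hat q}\hat\delta_j^2\hat a_j^k=\hat\mu_k$, $k=1,\dots,2\hat q$, for positive $\hat\delta_j$ and positive increasing $\hat a_j$.

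**Proposition 5.1 (Consistency at Every Strength).** We have $\mathbb P(\hat q=q)\to1$ and $(\hat A,\hat\delta)\xrightarrow{p}(A,\delta)$.

Appendix B contains the proof. Let $(x_l,k_l)$ be the eigenvalues and orthonormal eigenvectors of $K$, and let $\zeta(x)=1+\gamma+x+\gamma/x$. The score is

$$\hat\Xi=\sqrt\kappa\sum_{l=1}^q (d^\top k_l)\,P_\perp\{\zeta(x_l)I-S\}^{-1}m\;k_l^\top C^{-1}, \tag{5}$$

with every parameter replaced by its estimate. It combines $q$ ridge discriminant scores with negative penalties. If any step is undefined, use unmatched DiD. This event has vanishing probability.

### 5.2 Practical Guidance

**Step 1.** Estimate $\Lambda$ from the pre-treatment data. This gives the cost of unbiasedness before any post-treatment outcome is seen.

**Step 2.** If the cost is acceptable, report $w_0^\top g$ with standard error $\hat\sigma_E\|w_0\|$. By Theorem 4.2(a), the usual interval is asymptotically valid for every $h$.

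**Step 3.** Otherwise, specify $\mathcal H$ and choose a point on the frontier. For example, choose $b$ to minimize $\max_{h\in\mathcal H}(b^\top h)^2+V(b)$.

**Step 4.** If a matched sample is required, rank the controls by the index in the proof of Theorem 4.4(a).

## 6 Discussion

In this model, the sample-size tradeoff of Ge and Ham (2025) has an exact form that no estimator can improve. It is governed by $Q$, which can be far smaller than the reliability $r$.

The results have several limits. They use normality and serially independent errors with a common variance. They are pointwise in the parameters, and convergence may be slow near the exceptional set of Assumption 2.3. They concern long panels and violations of order $n^{-1/2}$. An analyst who knows the shape of the loadings, such as a linear trend, is not bound by our lower bounds. We have not studied finite-sample performance.

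# Appendix

## A The Usable Reliability

For positive semidefinite matrices, let $\psi(R)=R(I+R)^{-1}$ and

$$F(R)=\psi\Big(A^{1/2}\,\psi\big(\gamma^{-1}A^{1/2}(R+\kappa\delta\delta^\top)A^{1/2}\big)\,A^{1/2}\Big).$$

Both maps are continuous, monotone and concave in the semidefinite order. Since $\psi(R)^{-1}=I+R^{-1}$, equation (4) says that $F(Q)=Q$. Write $\tilde Q=CQC=A-\gamma K^{-1}$.

**Lemma A.1.**

(i) The $x_l$ are distinct, exceed $\sqrt\gamma$, and differ from every $a_j$. Also $\det K>\prod_j\max(a_j,\gamma/a_j)$.

(ii) $\tilde QK=A(\tilde Q+dd^\top)$.

(iii) $0\prec Q\prec r$, equation (4) holds, and $1+\kappa\delta^\top Q^{-1}\delta=\det K/\det A$.

(iv) If $0\preceq R\preceq F(R)$, then $R\preceq Q$.

*Proof.* (i) By Assumption 2.3, the eigenvalues $x_l+\gamma/x_l$ of $L$ strictly interlace the numbers $a_j+\gamma/a_j\ge2\sqrt\gamma$ from above. The map $\ell\mapsto(\ell+\sqrt{\ell^2-4\gamma})/2$ is increasing and sends $a+\gamma/a$ to $\max(a,\gamma/a)$. All the claims follow.

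(ii) From $K+\gamma K^{-1}=L$ we get $\tilde Q+dd^\top=K-\gamma A^{-1}$. Both sides of (ii) therefore equal $AK-\gamma I$.

(iii) We have $\gamma K^{-1}=\chi(L)$, where

$$\chi(\ell)=\frac{\ell-\sqrt{\ell^2-4\gamma}}2=\int_{-2\sqrt\gamma}^{2\sqrt\gamma}\frac{\sqrt{4\gamma-s^2}}{2\pi(\ell-s)}\,ds .$$

The integral shows that $\chi$ is operator decreasing. Hence $\gamma K^{-1}\preceq\chi(A+\gamma A^{-1})\preceq A$, so $\tilde Q\succeq0$.

Suppose that $\tilde Qc=0$. The transpose of (ii) gives $(\tilde Q+dd^\top)Ac=0$, so $\tilde QAc=0$ and $d^\top Ac=0$. Iterating gives $d^\top A^kc=0$ for all $k\ge1$, and Assumption 2.3 forces $c=0$. Thus $Q\succ0$. The bound $Q\prec r$ is clear from (3).

By (ii), $\tilde Q^{-1}=K(\tilde Q+dd^\top)^{-1}A^{-1}$. Substituting $K=\tilde Q+dd^\top+\gamma A^{-1}$ gives

$$\tilde Q^{-1}=A^{-1}+\gamma A^{-1}(\tilde Q+dd^\top)^{-1}A^{-1}.$$

Multiplying by $C$ on both sides gives (4). Taking determinants in (ii) gives the last identity.

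(iv) The range of $F(R)$ is $A$ times the range of $R+\delta\delta^\top$. So the iterate $F^q(0)$ has range $\operatorname{span}(A\delta,\dots,A^q\delta)=\mathbb R^q$.

Let $c$ be the least number with $R\preceq cQ$, and suppose that $c>1$. Concavity gives $Q=F^q(Q)\succeq c^{-1}F^q(cQ)+(1-c^{-1})F^q(0)$. Then

$$R\preceq F^q(R)\preceq F^q(cQ)\preceq cQ-(c-1)F^q(0)\prec cQ,$$

which contradicts the minimality of $c$. ∎

## B Proofs of Proposition 5.1 and Theorem 4.1(a)

We have $\hat\sigma_E^2=1+O_p(1/n)$, so the rescaling changes none of the estimates below.

Let the columns of $H$ be an orthonormal basis of the orthogonal complement of $(1,X,Z)$, and let $W=H^\top P$. The rows of $W$ are independent $N(0,\Sigma)$ with $\Sigma=I+BB^\top$. Thus $S=\Sigma^{1/2}S_0\Sigma^{1/2}$ for a white sample covariance matrix $S_0$. Also

$$m=B\delta_n+e_0/\|z\|,\qquad \delta_n=\delta+O_p(n^{-1/2}),\qquad e_0\sim N(0,I_J),$$

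where $(\delta_n,e_0)$ is independent of $(W,H^\top\Xi)$.

We use three standard facts (Bai and Silverstein, 2010; Jonsson, 1982):

- $\|S_0\|\to(1+\sqrt\gamma)^2$ in probability.
- $J^{-1}\operatorname{tr}S_0^k$ equals the $k$th Marchenko–Pastur moment with ratio $J/N$, up to $O_p(1/n)$.
- The Marchenko–Pastur law with ratio $\gamma$ integrates $1/(\zeta(x)-\lambda)$ to $1/(x+\gamma)$ for $x>\sqrt\gamma$.

**Lemma B.1.** For $x>\sqrt\gamma$ outside $\{a_j\}$, let $G_x=(\zeta(x)I-S)^{-1}$ and $y_x=P_\perp G_xm$. Then $\|G_x\|=O_p(1)$. For any two such numbers $x,x'$, in probability,

$$\frac{\Xi^\top y_x}n\to A(xI-A)^{-1}\delta,\qquad \frac{y_x^\top y_{x'}}n\to\frac{\dfrac{\gamma}{\kappa xx'}+\displaystyle\sum_j\frac{\delta_j^2a_j(1+a_j)}{(x-a_j)(x'-a_j)}}{1-\gamma/(xx')}.$$

*Proof.* Write $\zeta=\zeta(x)=(1+x)(x+\gamma)/x$. Let $U=\Sigma^{-1/2}B$, so that $\Sigma^{-1}=I-UU^\top$ and $U^\top U\to r$. Then

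$$\Sigma^{1/2}G_x\Sigma^{1/2}=(\zeta I-S_0-\zeta UU^\top)^{-1}.$$

By the rotation invariance of $S_0$, we have $\Pi:=U^\top(\zeta I-S_0)^{-1}U\to r/(x+\gamma)$. So $I-\zeta\Pi\to(I+A)^{-1}(xI-A)/x$, which is invertible. The Woodbury formula gives $\|G_x\|=O_p(1)$ and

$$B^\top G_xB=\Pi(I-\zeta\Pi)^{-1}\to\frac{x}{x+\gamma}A(xI-A)^{-1}.$$

Since $S-S_0$ has rank at most $2q$, we also have $J^{-1}\operatorname{tr}G_x\to1/(x+\gamma)$. The independence of $e_0$ now yields

$$(x+\gamma)\,m^\top G_xm\to\frac\gamma\kappa+\sum_j\frac{\delta_j^2a_jx}{x-a_j}. \tag{6}$$

Using $SG_x=\zeta G_x-I$, we obtain $B^\top SG_xm\to A(I+A)(xI-A)^{-1}\delta$ and

$$m^\top SG_xm\to\frac{\gamma}{\kappa x}+\sum_j\frac{\delta_j^2a_j(1+a_j)}{x-a_j}.$$

Gaussian conditioning gives $H^\top\Xi=WB(I+B^\top B)^{-1}+\Xi'$. Here $\Xi'$ is independent of $(W,m)$ and has independent centered rows with bounded covariance. Hence $\Xi'^\top WG_xm/n\to0$, and the first limit follows.

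For the second limit, note that $y_x^\top y_{x'}/N=m^\top G_xSG_{x'}m$. When $x\ne x'$, apply the resolvent identity together with $\zeta(x')-\zeta(x)=(x'-x)(1-\gamma/(xx'))$. The case $x=x'$ follows by continuity, because $\|G_x\|=O_p(1)$. ∎

*Proof of Proposition 5.1.* Read the identities leading to (6) as formal power series in $1/x$. Use $\hat\gamma$, $B^\top B$ and $J/\|z\|^2$ in place of $\gamma$, $A$ and $\gamma/\kappa$.

Each coefficient is a polynomial in $\delta_n$ and in finitely many of $U^\top S_0^kU$, $e_0^\top S^kB/\|z\|$ and $e_0^\top S^ke_0/\|z\|^2$. By the moment estimate above, rotation invariance and the independence of $e_0$, each of these is within $O_p(n^{-1/2})$ of its deterministic approximation.

We have $1/(\zeta(x)-\lambda)=\sum_{k\ge1}f_k(\lambda)x^{-k}$. Comparing coefficients in (6) therefore gives

$$\hat\mu_k=\delta^\top(B^\top B)^k\delta+O_p(n^{-1/2}).$$

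The leading terms are moments of a positive measure with $q$ atoms. Their Hankel determinants have positive limits up to order $q$, and the determinant of order $q+1$ is zero. Hence $\mathbb P(\hat q=q)\to1$. Finally, the atoms and weights of a measure with $q$ distinct atoms depend continuously on $2q$ consecutive moments, as in Gaussian quadrature. ∎

*Proof of Theorem 4.1(a).* By Proposition 5.1, Lemma A.1(i) and the bound on $G_x$, using the true parameters in (5) changes $\hat\Xi$ by $o_p(\sqrt n)$ in Frobenius norm. We therefore use the true parameters.

Lemma A.1(ii) gives $\tilde Qk_l=(x_lI-A)^{-1}Ad\,(d^\top k_l)$. The first limit in Lemma B.1 then gives $\Xi^\top\hat\Xi/n\to C^{-1}\tilde QC^{-1}=Q$. The second limit gives

$$\frac{k_l^\top C\hat\Xi^\top\hat\Xi Ck_{l'}}n\to\frac{k_l^\top\big(\gamma K^{-1}dd^\top K^{-1}+\tilde QA^{-1}\tilde Q\big)k_{l'}}{1-\gamma/(x_lx_{l'})}.$$

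By Lemma A.1(ii) again,

$$\tilde Q-\gamma K^{-1}(\tilde Q+dd^\top)K^{-1}=\tilde Q-\gamma K^{-1}A^{-1}\tilde Q=\tilde QA^{-1}\tilde Q .$$

So the matrix in the numerator is $\tilde Q-\gamma K^{-1}\tilde QK^{-1}$, and the limit equals $k_l^\top\tilde Qk_{l'}$. Thus $\hat\Xi^\top\hat\Xi/n\to Q$.

The law of $H^\top(\Xi,\hat\Xi)$ is invariant under left multiplication by orthogonal matrices. Let $\Omega_n$ be its Gram matrix, and let $G$ be an independent $n\times2q$ standard Gaussian matrix. By invariance, $HH^\top(\Xi,\hat\Xi)$ has the law of

$$HH^\top G\,(G^\top HH^\top G)^{-1/2}\,\Omega_n^{1/2}.$$

Since $I-HH^\top$ has bounded rank, this matrix is within $o_p(\sqrt n)$ of $G\Omega^{1/2}$, where $\Omega$ is the covariance stated in the theorem. For the same reason, $(\Xi,\hat\Xi)$ is within $O_p(1)$ of its projection.

Both treatment groups have size of order $n$ because $\kappa>0$. The law of large numbers for the rows of $G\Omega^{1/2}$ completes the proof. ∎

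## C Proof of Theorem 4.1(b)

**Lemma C.1.** Let $\Upsilon$ be a random vector with $\|\Upsilon\|=O_p(1)$, and let $\Upsilon'$ be a conditionally independent copy given a $\sigma$-field $\mathcal G$. Suppose that $\Upsilon^\top\Upsilon'\xrightarrow{p}0$. Let $\varepsilon$ be independent standard Gaussian noise. Then the conditional law of $\Upsilon+\varepsilon$ given $\mathcal G$ tends to $N(0,I)$ in expected total variation.

*Proof.* Replacing $\Upsilon$ by $\Upsilon\mathbf 1(\|\Upsilon\|\le c)$ costs at most $\mathbb P(\|\Upsilon\|>c)$. After this truncation, the expected $\chi^2$ divergence is $\mathbb E\exp(\Upsilon^\top\Upsilon')-1$, which tends to zero by bounded convergence. Now let $c\to\infty$. ∎

We work in the random-loadings model. The pre-treatment unit averages and any randomization are independent of $(\Xi,\Gamma,E)$. We include them in all the $\sigma$-fields below.

**Step 1: A small side channel.** Let $\mathcal F$ be generated by $P$ and by $\sqrt s\,(\Xi,\Gamma)$ plus independent standard Gaussian noise. Let $i$ and $t$ be independent, uniform, observed indices of a row and a column of $P$.

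- Form $\mathcal F^i$ by deleting row $i$ of $P$ and the side observation of $\xi_i$.
- Form $\mathcal F^t$ by deleting column $t$ of $P$ and the side observation of the row $\Gamma_t$.

For each of the three $\sigma$-fields, let $\mathbf C_s$ be the conditional covariance of all latent entries whose side observations are retained. For a vector with finite moments observed in Gaussian noise at signal-to-noise ratio $s$,

$$\frac{d}{ds}\,\mathbb E\operatorname{tr}\mathbf C_s=-\mathbb E\|\mathbf C_s\|_F^2$$

(Payaró and Palomar, 2009). We apply this identity conditionally on the retained part of $P$. Since $\mathbb E\operatorname{tr}\mathbf C_0=O(n)$, there is an $s=s_n\le n^{-1/2}$ for which all three satisfy

$$\mathbb E\|\mathbf C_s\|_F^2=O(n^{3/2}). \tag{7}$$

Fix this $s$. Let $\bar\Xi$ and $\bar\Gamma$ be the conditional means given $\mathcal F$. Put $Q_n=\mathbb E\bar\Xi^\top\bar\Xi/n$ and $R_n=\mathbb E\bar\Gamma^\top\bar\Gamma/J$.

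We will use the following bound. If $D_1,D_2$ are independent copies of a centered matrix with $q$ columns and entry covariance $\mathbf C$, then

$$\mathbb E\|D_1^\top D_2\|_F^2=\sum_{j,k}\operatorname{tr}(\mathbf C_{jj}\mathbf C_{kk})\le q\|\mathbf C\|_F^2. \tag{8}$$

**Step 2: Restoring one unit.** Let $B^i=\mathbb E[B\mid\mathcal F^i]$. Row $i$ of $P$ is

$$B^i\theta_i+(B-B^i)\theta_i+\text{noise}.$$

The vector $\xi_i$ and this noise are independent of $(B,\mathcal F^i)$, and $\theta_i=O_p(1)$. By (7) and (8), Lemma C.1 applies to $\Upsilon=(B-B^i)\theta_i$ given $\mathcal F^i$ and $\xi_i$. Dropping this term therefore changes the joint law of $\xi_i$ and the observations by $o(1)$ in total variation.

The minimum mean squared error of any $c^\top\xi_i$ then also changes by $o(1)$. Indeed, clipping $c^\top\xi_i$ at a level $\ell$ changes that error by an amount that vanishes uniformly as $\ell\to\infty$. The error for the clipped variable changes by at most $4\ell^2$ times the total variation distance.

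In the simplified model, the posterior covariance of $\xi_i$ is $(I+sI+B^{i\top}B^i)^{-1}$. Conditional Jensen gives $\mathbb EB^{i\top}B^i\preceq A^{1/2}R_nA^{1/2}$. By the concavity and monotonicity of $\psi$,

$$Q_n=\mathbb E\,\psi(sI+B^{i\top}B^i)+o(1)\preceq\psi(A^{1/2}R_nA^{1/2})+o(1).$$

**Step 3: Restoring one period.** Column $t$ of $P$ is $\Theta A^{1/2}\Gamma_t/\sqrt J$ plus noise. The conditional mean of $\Theta$ given $\mathcal F$ has expected Gram matrix $\|z\|^2\delta\delta^\top+nQ_n$. The argument of Step 2, with $\Gamma_t$ and $\mathcal F^t$ in place of $\xi_i$ and $\mathcal F^i$, gives

$$R_n\preceq\psi\big(\gamma^{-1}A^{1/2}(Q_n+\kappa\delta\delta^\top)A^{1/2}\big)+o(1).$$

Every limit point $R$ of $Q_n$ therefore satisfies $R\preceq F(R)$. By Lemma A.1(iv), $R\preceq Q$.

**Step 4: The score is the posterior mean.** Set $\hat\Xi$ to zero if $\hat q\neq q$ or $\|\hat\Xi\|_F^2>qn$. This event has vanishing probability.

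Part (a) and uniform integrability give $\mathbb E\|\Xi-\hat\Xi\|_F^2/n\to q-\operatorname{tr}Q$. Step 3 gives $\mathbb E\|\Xi-\bar\Xi\|_F^2/n\ge q-\operatorname{tr}Q-o(1)$. Since $\hat\Xi$ is $\mathcal F$-measurable, orthogonality yields

$$\mathbb E\|\hat\Xi-\bar\Xi\|_F^2=o(n). \tag{9}$$

Every design is also $\mathcal F$-measurable. By (7),

$$\mathbb E\big[\|(\Xi-\bar\Xi)^\top w\|^2\mid\mathcal F\big]\le q\|w\|^2\|\mathbf C_s\|_F=o_p(1).$$

Combining this with (9) and $\Theta^\top w=\delta+\Xi^\top w$ proves the claim. ∎

## D Proofs of Theorem 4.2, Corollary 4.3 and Theorem 4.4

*Proof of Theorem 4.2(a).* Theorem 4.1(a) and the orthogonality of $\hat\Xi$ to $z$ give $\Theta^\top w_b\to b$ and $n\|w_b\|^2\to V(b)$. The noise $e$ is Gaussian and independent of $(w_b,\Theta)$. Now apply (1). ∎

*Proof of Theorem 4.2(b).* The post-treatment outcome vector is

$$\nu(u,h)+(\Xi-\bar\Xi)h/\sqrt n+\epsilon_T,\qquad \nu(u,h)=\{(u+\delta^\top h)z+\bar\Xi h\}/\sqrt n .$$

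By (7), (8) and Lemma C.1, the middle term can be dropped without changing any limit law. The law of the data generating $\mathcal F$ does not depend on $(u,h)$. By (9) and Theorem 4.1(a),

$$\|\nu(u,h)\|^2\xrightarrow{p}\mathcal I:=\kappa(u+\delta^\top h)^2+h^\top Qh .$$

Fix $(u,h)$. For $\lambda\in[-1,1]$, let $\omega(\lambda)$ be the mean of the limit law of $\sqrt n\hat\tau$ under $(\lambda u,\lambda h)$. Given $\mathcal F$, the $\chi^2$ divergence between the simplified laws at $\lambda'$ and $\lambda$ is $\exp\{(\lambda'-\lambda)^2\|\nu\|^2\}-1$.

Apply the Cauchy–Schwarz inequality to a clipped and centered version of $\sqrt n\hat\tau$, on the event $\|\nu\|^2\le\mathcal I+\eta$. Let $n\to\infty$, then remove the clipping and let $\eta\to0$. This gives

$$|\omega(\lambda')-\omega(\lambda)|^2\le v\big(e^{(\lambda'-\lambda)^2\mathcal I}-1\big).$$

Summing over increasingly fine partitions of $[-1,1]$ gives $|\omega(1)-\omega(-1)|\le2\sqrt{v\mathcal I}$. The biases at the endpoints are $\omega(1)-u$ and $\omega(-1)+u$. One of them therefore has absolute value at least $u-\sqrt{v\mathcal I}$.

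The supremum of this bound over $u$ is $-\delta^\top h-\sqrt{(v-1/\kappa)h^\top Qh}$. Since $\mathcal H$ is symmetric, the worst-case bias is at least

$$\max_{h\in\mathcal H}\Big\{\delta^\top h-\sqrt{(v-1/\kappa)\,h^\top Qh}\Big\}=\max_{h\in\mathcal H}\ \min_{V(b)\le v}b^\top h=\mathcal B(v). \tag{10}$$

The last equality is the minimax theorem. ∎

*Proof of Corollary 4.3.* When $\mathcal H$ is a ball, $\mathcal B(v)=0$ exactly when $v\ge V(0)$. The formula and the inequality are parts (iii) and (i) of Lemma A.1. The limit as $\delta\to0$ follows from the continuity of (2). ∎

*Proof of Theorem 4.4.* (a) Let $s=\delta-b$, and let $\nu_i$ be independent standard normal variables. Select the $n_1$ controls with the largest values of

$$\eta_i=s^\top Q^{-1}\hat\xi_i/\iota+\big(1-s^\top Q^{-1}s/\iota^2\big)_+^{1/2}\,\nu_i,$$

using plug-in estimates of $s$ and $Q$.

By Theorem 4.1(a), the empirical law of $(\xi_i,\eta_i)$ among controls tends to a centered Gaussian law with $\operatorname{Var}\eta=1$ and $\operatorname{Cov}(\xi,\eta)=s/\iota$. The selected controls are the top fraction $\varrho$, so their mean of $\xi_i$ tends to $s$. The treated mean tends to zero. Hence $\Theta^\top w\to\delta-s=b$. The limit law follows from (1) and $n\|w\|^2\to2/p$.

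(b) By Theorem 4.1, $\delta-\Theta^\top w$ equals the mean of $\hat\xi_i$ over the selected controls, up to $o_p(1)$. For any vector $c$, the mean of $c^\top\hat\xi_i$ over $n_1$ controls is at most its mean over the $n_1$ largest values. The latter tends to $\iota\sqrt{c^\top Qc}$, which is the support function of $\delta-\mathcal E$. A finite net of directions $c$ gives the claim.

By Corollary 4.3, $0\in\mathcal E$ exactly when $\Lambda\le1+\kappa\iota^2$. The Cauchy–Schwarz inequality gives $\iota^2\le(1-\varrho)/\varrho$, so $\kappa\iota^2\le(1-p)(1-2p)<1$. If some $a_j\le\sqrt{\gamma/2}$, then $\Lambda>2$, and so $0\notin\mathcal E$. ∎

## E Proof of Theorem 4.5

Here $\mathcal B(v)=M\min\{\|A^{1/2}b\|:V(b)\le v\}$. The constants $c_1,c_2$ below do not depend on $(q,A,\delta)$ or on $v$.

**Upper bound.** For complex $x\notin[0,\infty)$ with $|x|>\sqrt\gamma$, let $s_x=A(A-xI)^{-1}\delta$. Then $A^{-1}s_x=(s_x-\delta)/x$. The Cauchy–Schwarz inequality gives

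$$(s_x-\delta)^*(Q+\kappa\delta\delta^\top)^{-1}(s_x-\delta)\le s_x^*Q^{-1}s_x+1/\kappa .$$

Substituting this in (4),

$$\Big(1-\frac\gamma{|x|^2}\Big)s_x^*Q^{-1}s_x\le\frac{\gamma}{\kappa|x|^2}+D^2\sup_{a>0}\frac{a(1+a)}{|a-x|^2}. \tag{11}$$

Fix $\eta>0$. The imaginary part of $\operatorname{artanh}$ is at most $\pi/4$ in absolute value on the unit disc. Take $\rho<1$ close to one, and approximate $\operatorname{artanh}(\rho\sqrt y)/(\rho\sqrt y)$ by Runge's theorem. This gives a real polynomial $\phi$ in $1/(y+2)$, without constant term, such that $\phi(0)=1$ and

$$|\operatorname{Im}\{\sqrt y\,\phi(y)\}|<\pi/4+\eta\quad\text{for }|y|\le1 .$$

This inequality also holds on $[0,\infty)$ and near infinity. The points where it fails, together with $-2$, form a compact subset of $\mathcal D=\{|y|>1\}\setminus[0,\infty)$. Choose a cycle $\mathcal C$ in $\mathcal D$ that avoids this compact set, winds once around it, and does not wind around any point outside $\mathcal D$.

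For $\sigma\ge1$, let

$$f(y)=\frac{\sin\{\sigma\sqrt y\,\phi(y)\}}{\sigma\sqrt y}.$$

This function is analytic away from $-2$, with $f(0)=1$ and $f(\infty)=0$. It satisfies $|f|\le e^{\sigma(\pi/4+\eta)}$ on $\mathcal C$, and $\sqrt y\,|f(y)|\le1/\sigma$ for $y\ge0$.

Put $b=f(A/\sqrt\gamma)\delta$. Then $\|A^{1/2}b\|\le D\gamma^{1/4}/\sigma$. Cauchy's formula gives

$$\delta-b=-\frac1{2\pi i}\oint_{\mathcal C}\frac{f(y)}y\,s_{\sqrt\gamma y}\,dy .$$

By (11), $V(b)\le c_1e^{\sigma(\pi/2+2\eta)}$. Choose $\sigma$ so that the right side equals $v$. Letting $v\to\infty$ and then $\eta\to0$ gives the upper bound.

**Lower bound.** Suppose that every $a_j<\sqrt\gamma$. Equation (4) implies $Q\preceq A(Q+\kappa\delta\delta^\top)A/\gamma$. Iterating this inequality gives

$$h^\top Qh\le\kappa\sum_{k\ge1}m_k^2,\qquad m_k=\sum_j\delta_jh_j(a_j/\sqrt\gamma)^k .$$

By (10), every $h\in\mathcal H$ therefore satisfies

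$$\mathcal B(v)\ge m_0-\Big(\kappa v\sum_{k\ge1}m_k^2\Big)^{1/2}. \tag{12}$$

We choose the confounders from the classical interpolation formula behind Bernstein's inequality (Boas, 1954), adapted to a strip. For $j\ge0$, let

$$y_j=\frac{\pi(j+\frac12)}\sigma,\qquad \nu_j=\frac{2(-1)^j}{\pi^2(j+\frac12)^2},$$

so that $\sum_j|\nu_j|=1$.

Integrate $\tanh^{2k+1}(y)/(y^2\cos\sigma y)$ around the strip $|\operatorname{Im}y|\le\pi/4$. The residues sum to $\mathbf 1(k=0)-\sigma\sum_j\nu_j\tanh^{2k+1}y_j$. On the boundary lines, $|\tanh y|=1$ and $|\cos\sigma y|\ge\sinh(\pi\sigma/4)$. Vertical segments midway between the poles contribute nothing in the limit. Hence, for all $k\ge0$,

$$\Big|\sum_j\nu_j\tanh^{2k+1}y_j-\frac{\mathbf 1(k=0)}\sigma\Big|\le\frac{4}{\pi\sigma\sinh(\pi\sigma/4)} .$$

For large $\sigma$, we can keep only the indices $j<q$, with $q$ large enough that the left side remains at most $e^{-\pi\sigma/4}$ for every $k$. Fix $\rho\in(0,1)$ and set

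$$a_j=\sqrt\gamma\,\rho^2\tanh^2y_j,\qquad \delta_j=D|\nu_j|^{1/2},\qquad h_j=M\operatorname{sign}(\nu_j)\,(a_j|\nu_j|)^{1/2}.$$

These parameters satisfy Assumption 2.3, $\|\delta\|\le D$ and $h\in\mathcal H$. Moreover,

$$m_k=DM\gamma^{1/4}\rho^{2k+1}\sum_{j<q}\nu_j\tanh^{2k+1}y_j .$$

Inequality (12) now gives

$$\mathcal B^*(v)\ge DM\gamma^{1/4}\big(\rho/\sigma-c_2\sqrt v\,e^{-\pi\sigma/4}\big).$$

Take $\sigma=(2/\pi)(1+\eta)\log v$, so that the second term is $O(v^{-\eta/2})$. Letting $v\to\infty$, and then $\eta\to0$ and $\rho\to1$, completes the proof. ∎
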